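# ONE FACTOR PER STEP: A SHORT PROOF OF THE FINITE-ROUND ERROR BOUND FOR TRANSPORTED PARALLEL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BATON sampler replaces serial denoising by a few parallel Picard rounds, started from the trajectory of the preceding replan. Its main theorem bounds the remaining error by a power of a triangular matrix and gives every entry of that power. We prove the full theorem with a single induction over the denoising steps. The errors of one node in all rounds are stored as the coefficients of one series, on which step $k$ acts through the factor $1+m_kt$. The error bound, the matrix entries, and the exactness of the early nodes are then read from one product. The proof needs no induction over rounds, no enumeration of paths, and no external result. Telescoping the same product gives the optimal constant in front of the initializer bound.

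## 1 INTRODUCTION

Parallel samplers update all nodes of a denoising trajectory at once and repeat the update for several rounds (Shih et al., 2023; Tang et al., 2024). BATON (Anonymous, n.d.) applies this idea to robot policies with a budget of two rounds. Its Theorem 1 controls the error after any number $R$ of rounds, even when a round is not a contraction.

The original proof treats the rounds in two separate arguments. It first iterates a one-round inequality to obtain a matrix power $M^R$. It then evaluates $M^R$ by summing over increasing paths and matching those paths with subsets of the nodes. Can one calculation do both?

Analyses of the parareal algorithm suggest using a generating function (Gander & Hairer, 2008; Gander et al., 2022). Their series sums over the nodes, which works when every step has the same Lipschitz constant. Here the constants change from node to node. They do not change from round to round, however, so we sum over the rounds instead. What remains is a first-order linear recurrence. Appendix A credits the earlier ideas that we use.

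We show that: 1) solving this recurrence bounds the errors of all rounds together; 2) the powers of $M$ obey the same recurrence with equality, so their entries need no second calculation; 3) the solution telescopes to a sharp closed-form constant. The first two points, with a triangle inequality for the initializer, prove the theorem with its original hypotheses and constants.

## 2 TRANSPORTED PARALLEL SAMPLING

The definitions in this section are those of BATON.

### 2.1 THE SERIAL REFERENCE

An action chunk is a matrix $A\in\mathbb{R}^{H\times d}$ with rows $A_0,\dots,A_{H-1}$ and norm $\|A\|=\max_h\|A_h\|_2$. A trajectory is a list $U=(U_0,\dots,U_N)$ of chunks, called nodes, with norm $\|U\|=\max_k\|U_k\|$.

Fix $N\ge2$ and noise levels $1=\sigma_0>\dots>\sigma_N=0$, and put $\Delta_k=\sigma_{k+1}-\sigma_k$. Replan $r$ comes with a noise chunk $\epsilon_r$ and velocity fields $v_{r,k}$, into which we absorb the observation. Its serial trajectory is

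$$X^\star_{r,0}=\epsilon_r,\qquad X^\star_{r,k+1}=X^\star_{r,k}+\Delta_k v_{r,k}(X^\star_{r,k}),\qquad 0\le k<N. \tag{1}$$

### 2.2 TRANSPORT

Let $S$ be the number of actions executed since the preceding replan, and define the shift $[\mathsf{L}A]_h=A_{\min\{h+S,H-1\}}$. Given a correction chunk $C_r$, the transport of a trajectory $Y$ is

$$(\mathcal{T}_rY)_k=\mathsf{L}Y_k+\sigma_k(\epsilon_r-\mathsf{L}Y_0)+(1-\sigma_k)C_r. \tag{2}$$

In particular, $(\mathcal{T}_rY)_0=\epsilon_r$.

### 2.3 PARALLEL ROUNDS

From a cached trajectory $Y_{r-1}$, the sampler computes

$$Z^{(0)}=\mathcal{T}_rY_{r-1},\qquad Z^{(R)}_k=\epsilon_r+\sum_{j=0}^{k-1}\Delta_jv_{r,j}\big(Z^{(R-1)}_j\big)\qquad(R\ge1,\ 0\le k\le N). \tag{3}$$

We allow any cache whose node zero is $\epsilon_{r-1}$. This covers every cache that BATON uses: a serial trajectory, a raw round, or the Anderson output, which is an affine combination of two raw rounds.

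## 3 ANALYSIS

As in the original theorem, arithmetic is exact and each clean prediction $D_{r,k}(x)=x-\sigma_kv_{r,k}(x)$ is $\ell_k$-Lipschitz, with no restriction on the size of $\ell_k$. Set

$$b_k=\frac{\sigma_k-\sigma_{k+1}}{\sigma_k},\qquad m_k=b_k(1+\ell_k),\qquad E^{(R)}_k=\|Z^{(R)}_k-X^\star_{r,k}\|,$$

and write $E^{(R)}=(E^{(R)}_1,\dots,E^{(R)}_N)^\top$. The cache error and the transport defect are

$$e_{r-1}=\|Y_{r-1}-X^\star_{r-1}\|,\qquad \eta_r=\|\mathcal{T}_rX^\star_{r-1}-X^\star_r\|.$$

The elementary symmetric polynomial $s_p(a_1,\dots,a_n)$ is the coefficient of $t^p$ in $\prod_{i=1}^n(1+a_it)$. Empty sums are zero and empty products are one. Appendix B contains the proofs.

**The error after $R$ rounds.** The following is the main theorem of BATON.

**Theorem 1** (Finite-round error; Anonymous, n.d.). *Define $M\in\mathbb{R}^{N\times N}$ by $M_{kj}=m_j$ for $1\le j<k\le N$ and $M_{kj}=0$ otherwise. For every $R\ge1$ and $1\le k\le N$,*

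$$E^{(R)}_k\le\big(M^RE^{(0)}\big)_k,\qquad E^{(0)}_k\le e_{r-1}+\eta_r. \tag{4}$$

*The entries of $M^R$ below the diagonal are*

$$(M^R)_{kj}=m_j\,s_{R-1}(m_{j+1},\dots,m_{k-1}),\qquad j<k. \tag{5}$$

*All entries with $k-j<R$ are zero, and $Z^{(R)}_k=X^\star_{r,k}$ whenever $k\le R$.*

**Why one product suffices.** A serial Euler step enlarges an existing error by a factor of at most $1+m_k$. The $1$ carries the error forward, and the $m_k$ accounts for evaluating the velocity at a perturbed point. In a parallel solve, the second contribution arrives one round later. If a variable $t$ marks that delay, the factor becomes $1+m_kt$. Our proof is the usual stability estimate for Euler's method with this one change.

**The constant in front of the initializer.** The product also sums the rows of $M^R$. This consequence is not needed for Theorem 1.

**Corollary 1** (Sharp constant). *For every $R\ge1$ and $1\le k\le N$,*

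$$E^{(R)}_k\le s_R(m_1,\dots,m_{k-1})\,(e_{r-1}+\eta_r). \tag{6}$$

*For every schedule and all $\ell_j\ge0$, some instance of Section 2 has $e_{r-1}+\eta_r=1$ and attains equality in Eqs. (4) and (6) for all $k$ and $R$.*

For two raw rounds, the worst-case factor at the final chunk is therefore $\sum_{1\le i<j<N}m_im_j$.

## 4 DISCUSSION AND CONCLUSION

Table 1 compares our argument with the original, the only other proof of the full statement that we know.

Table 1: **One recurrence supplies all three claims about the rounds.**

| Claim | Original proof | This proof |
|---|---|---|
| Error after $R$ rounds | Induction over rounds on a matrix inequality | Unroll the first-order recurrence (8) |
| Entries of $M^R$ | Expand into paths, compute their weights, and match them with subsets | Equality case of the same calculation |
| Exact early nodes | Determine when no path exists | Degree of the product |
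| Initializer | Proposition on transport and triangle inequality | Same argument, written inline |

The original proof is already short and elementary, so the saving lies in structure more than in length. Its separate combinatorial argument disappears, at the cost of one formal variable. The scope of the theorem is unchanged: it concerns the raw rounds of one replan, and bounds neither the Anderson output nor the closed-loop behavior of the robot.

## REFERENCES

Anonymous. BATON: Passing denoising trajectories across replans for parallel sampling of robot policies. Manuscript under review for ICLR 2027, n.d.

Jagdish Chandra and Paul W. Davis. Linear generalizations of Gronwall's inequality. *Proceedings of the American Mathematical Society*, 60:157–160, 1976.

Martin J. Gander and Ernst Hairer. Nonlinear convergence analysis for the parareal algorithm. In *Domain Decomposition Methods in Science and Engineering XVII*, volume 60 of *Lecture Notes in Computational Science and Engineering*. Springer, 2008.

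Martin J. Gander, Thibaut Lunet, Daniel Ruprecht, and Robert Speck. A unified analysis framework for iterative parallel-in-time algorithms. *arXiv preprint arXiv:2203.16069*, 2022.

Burrell W. Helton. A product integral representation for a Gronwall inequality. *Proceedings of the American Mathematical Society*, 23:493–500, 1969.

G. Stephen Jones. Fundamental inequalities for discrete and discontinuous functional equations. *Journal of the Society for Industrial and Applied Mathematics*, 12:43–57, 1964.

Kamran Pentland, Massimiliano Tamborrino, and T. J. Sullivan. Error bound analysis of the stochastic parareal algorithm. *arXiv preprint arXiv:2211.05496*, 2022.

Ernest Scheiber. A convergence theorem for the parareal algorithm revisited. *arXiv preprint arXiv:2405.06954*, 2024.

Andy Shih, Suneel Belkhale, Stefano Ermon, Dorsa Sadigh, and Nima Anari. Parallel sampling of diffusion models. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

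Zhiwei Tang, Jiasheng Tang, Hao Luo, Fan Wang, and Tsung-Hui Chang. Accelerating parallel sampling of diffusion models. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.

Yu Yao, Huanjian Zhou, Andi Han, Wei Huang, and Masashi Sugiyama. Accelerating discrete diffusion models with parallel-in-time sampling. *arXiv preprint arXiv:2607.00773*, 2026.

## A RELATED WORK

**Parallel sampling.** Shih et al. (2023) observe that each Picard round makes one more node exact, and Tang et al. (2024) treat sampling as a triangular system. Yao et al. (2026) prove a factorial error bound for discrete diffusion and relate it to the ordered integrals of classical Picard theory. Theorem 1, its constants $m_k$, and the argument for the initializer are due to the authors of BATON. We replace their treatment of the rounds and of $M^R$.

**Generating functions for time-parallel methods.** The closest technique is that of Gander & Hairer (2008), who solve a two-index error recurrence of the same type as Eq. (7) with a generating function. Gander et al. (2022) extend the method to other solvers, Pentland et al. (2022) use generating functions for stochastic parareal, and Scheiber (2024) gives an exposition. Both the local recurrence and the idea of encoding it in a series come from this line of work. The Gander–Hairer argument sums over nodes, iterates over rounds, and expands a power of a rational function. It uses constant coefficients, so it does not give Eq. (5). Summing over rounds keeps the separate $m_k$ and avoids both the iteration and the rational function.

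**Discrete Gronwall inequalities.** Unrolling a first-order inequality into a sum of products is the classical discrete Gronwall argument (see Jones, 1964). Its connections with product integrals and resolvent kernels are also classical (Helton, 1969; Chandra & Davis, 1976). In that language, Eq. (9) displays the resolvent kernel of $M$. We claim none of these tools as new. Our contribution is to use one such calculation for both the bound and the matrix formula of Theorem 1.

## B THEORY AND PROOFS

Series in $t$ are formal, and inequalities between them are read coefficient by coefficient. No question of convergence arises, and multiplication by $1+mt$ with $m\ge0$ preserves inequalities.

### B.1 FINITE-ROUND ERROR

*Proof of Theorem 1.* The increment $f_k(x)=\Delta_kv_{r,k}(x)=b_k(D_{r,k}(x)-x)$ is $m_k$-Lipschitz. By Eqs. (3) and (1),

$$Z^{(R)}_{k+1}=Z^{(R)}_k+f_k\big(Z^{(R-1)}_k\big),\qquad X^\star_{r,k+1}=X^\star_{r,k}+f_k(X^\star_{r,k}).$$

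All these trajectories start at $\epsilon_r$, so subtraction gives

$$E^{(R)}_1=0,\qquad E^{(R)}_{k+1}\le E^{(R)}_k+m_kE^{(R-1)}_k\qquad(R\ge1,\ 1\le k<N). \tag{7}$$

In terms of $P_k=\sum_{R\ge1}E^{(R)}_kt^{R-1}$, this reads

$$P_1=0,\qquad P_{k+1}\le(1+m_kt)P_k+m_kE^{(0)}_k. \tag{8}$$

By induction on $k$,

$$P_k\le\sum_{1\le j<k}m_jE^{(0)}_j\prod_{j<i<k}(1+m_it), \tag{9}$$

and the coefficient of $t^{R-1}$ gives

$$E^{(R)}_k\le\sum_{1\le j<k}m_j\,s_{R-1}(m_{j+1},\dots,m_{k-1})\,E^{(0)}_j. \tag{10}$$

Every $y\in\mathbb{R}^N$ has $(My)_1=0$ and $(My)_{k+1}=(My)_k+m_ky_k$. Hence Eq. (7), and with it Eq. (10), holds with equality when the vectors $E^{(R)}$, $R\ge0$, are replaced by $M^Ry$. Since $y$ is arbitrary, this proves Eq. (5), shows that the entries with $j\ge k$ are zero, and identifies the right side of Eq. (10) as $(M^RE^{(0)})_k$.

The product in Eq. (9) has degree $k-j-1$, so its coefficient of $t^{R-1}$ is zero when $k-j<R$. For $k\le R$ this covers every $j\ge1$, and thus $E^{(R)}_k=0$.

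Finally, $Y_{r-1}$ and $X^\star_{r-1}$ share node zero, so Eq. (2) gives

$$Z^{(0)}_k-X^\star_{r,k}=\mathsf{L}\big(Y_{r-1,k}-X^\star_{r-1,k}\big)+\big(\mathcal{T}_rX^\star_{r-1}-X^\star_r\big)_k.$$

The first term has norm at most $e_{r-1}$ because $\mathsf{L}$ only copies rows. The second has norm at most $\eta_r$. □

### B.2 SHARP CONSTANT

*Proof of Corollary 1.* Writing $m_jt=(1+m_jt)-1$ makes the following sum telescope:

$$t\sum_{1\le j<k}m_j\prod_{j<i<k}(1+m_it)=\prod_{1\le i<k}(1+m_it)-1.$$

By Eq. (5), the coefficient of $t^R$ gives $\sum_j(M^R)_{kj}=s_R(m_1,\dots,m_{k-1})$. Eq. (6) now follows from Eq. (4).

For equality, let both replans have zero noise and clean predictions $x\mapsto-\ell_kx$, and take $C_r=0$. Then $f_k(x)=-m_kx$, both serial trajectories vanish, and $\eta_r=0$. Let $A$ be a chunk whose rows all equal one unit vector, so that $\mathsf{L}A=A$ and $\|A\|=1$. The cache $Y_{r-1}=(0,A,\dots,A)$ has $e_{r-1}=1$ and is unchanged by transport, so $E^{(0)}$ is the all-ones vector $\mathbf{1}$. Eq. (3) gives $Z^{(R)}_k=((-M)^R\mathbf{1})_kA$ for $1\le k\le N$. Therefore $E^{(R)}_k=(M^R\mathbf{1})_k=s_R(m_1,\dots,m_{k-1})$. □
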